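# Sharp Path-Tracking Rates for Gradient Learning with Predetermined Nonnegative Step Sizes

Claude

*Autonomous unpublished manuscript*

The multidividing gradient learning algorithm takes steps of size $\eta_t$ on a least-squares objective whose regularization parameter $\lambda_t$ has order $t^{-\gamma}$. The known bound on the distance from its iterates to the regularization path tends to zero only if $\gamma<1/2$. We determine how far this bound can be improved by changing the two sequences. We assume that they are fixed in advance, that the steps are nonnegative, that the learning operator has norm at most one, and that arithmetic is exact. Let $0<\gamma<2$. If $\lambda_t=t^{-\gamma}$, the optimal worst-case error is of order $t^{3\gamma/2-1}$, so tracking is possible exactly when $\gamma<2/3$. If $\lambda_t$ may be changed by a factor $1+o(1)$, very long steps make the error decay faster than every power of $t$, at every iterate and without momentum. We also obtain matching upper and lower bounds under polynomial restrictions on the steps or on the increments of $\lambda_t$.

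## 1. Introduction and Motivations

Gradient learning estimates the gradient of a regression function from differences between labels at nearby points. Mukherjee and Zhou [1] formulated it as a regularized least-squares problem in a reproducing kernel Hilbert space. Dong and Zhou [2] replaced the resulting linear system by gradient descent with decreasing regularization. Gao and Zhu [3] carried this method to ontologies in the multidividing setting, where the vertices are divided into $k$ rates and only pairs from different rates are compared.

The analysis rests on a tracking estimate ([2, Theorem 4] and [3, Theorems 11 and 12]). Let $f_t$ be the noise-free iterate and $f^*_\lambda$ the regularized minimizer. For $\lambda_t=\lambda_1t^{-\gamma}$ and $\eta_t=\eta_1t^{-\alpha}$, with $\alpha,\gamma>0$ and $2\gamma+\alpha<1$, it reads

$$\|f_t-f^*_{\lambda_t}\|=O\bigl(t^{2\gamma+\alpha-1}\bigr).\tag{1}$$

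This leaves three questions:

(i) Is (1) optimal for steps of this size?

(ii) How much can longer steps gain?

(iii) Does the answer depend only on the order of $\lambda_t$?

We answer them in the worst case over problems whose operator and right-hand side have norm at most one, for predetermined schedules with $\eta_t\ge0$. Suppose that $\lambda_t\asymp t^{-\gamma}$ and $\eta_t=O(t^{-\alpha})$, where $0<\gamma<2$ and $\gamma+\max\{\alpha,\alpha/2\}<1$. The optimal error has order

$$\Psi_t=\begin{cases}t^{2\gamma+\alpha-1},&\alpha\ge0,\\ t^{2\gamma+\alpha/2-1},&-\gamma\le\alpha<0,\\ t^{5\gamma/2+\alpha-1}\log t,&\alpha<-\gamma.\end{cases}\tag{2}$$

With unrestricted steps there is a threshold in the increments of $\lambda_t$. Suppose that $|\lambda_{t+1}/\lambda_t-1|=O(t^{-\sigma})$ with $0\le\sigma\le1$. The optimal error has order $t^{3\gamma/2-1}$ when $\sigma\ge1-\gamma/2$. It is $\exp(-\Theta(t^{1-\gamma/2-\sigma}))$ when $\sigma<1-\gamma/2$.

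*Example 1.* Let $\lambda_t=t^{-3/5}$. With bounded steps, the worst-case error is at least $ct^{1/5}$ infinitely often. Suitable long steps give $O(t^{-1/10})$, and no nonnegative steps give a smaller order.

*Example 2.* Let $\lambda_t=1/t$. For every nonnegative step sequence, the worst-case error is at least $c\sqrt t$ infinitely often. Yet there is a nonincreasing sequence $\lambda_t=(1+o(1))/t$ for which steps of size $O(t^3)$ give error $O(t^{-3/2}\log t)$.

Several lines of work are related. Tarrès and Yao [4] analyzed online tracking of a regularization path with small steps, and we use their decomposition into initial and drift errors. Zhu and Liu [5] approximated the path by running an optimizer on a grid of parameters. Young [6] accelerated a fixed quadratic problem with Chebyshev steps. Lebedev and Finogenov [7] found a stable ordering of these steps, and Agarwal et al. [8] bounded the uniform norms of its partial products. We use that ordering, and Lemma 8 is a pointwise form of their estimates.

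Madden et al. [9] showed that the optimal first-order tracking error for adversarially changing, smooth, strongly convex objectives is proportional to the drift times the square root of the condition number. Their lower bound does not apply to the path of one fixed quadratic. Their method holds its output still, computes with auxiliary momentum variables, and then jumps. Our Algorithm 4 also waits and jumps, but it has no auxiliary vector: it stores the jump in the tracking error itself. Tsai et al. [10] obtained anytime lower bounds for unregularized gradient descent by limiting the number and size of long steps. Our lower bounds follow this general plan. The new difficulty is that the error recursion is inhomogeneous, so the drift can cancel the growth caused by a long step. Lemma 7 limits such cancellation. To our knowledge, (1) was the best bound of its kind for this iteration, and no lower bound over all schedules was known.

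Section 2 gives the model, and Section 3 describes two schedules. Section 4 contains the lemmas and the main results. Section 5 compares the rates.

## 2. The Gradient Computation Model in Multidividing Setting

Let $V\subset\mathbb R^n$ be compact, let $K$ be a Mercer kernel on $V$, and put $\kappa=\sup_v\sqrt{K(v,v)}$. For $1\le a\le k$, rate $a$ supplies $m_a$ labeled vertices drawn from a distribution $\rho^a$ on $V\times[-M,M]$. All draws are independent. Set

$$w(v)=s^{-n-2}e^{-|v|^2/2s^2},\qquad \pi_{ab}=\frac{m_am_b}{\sum_{a'<b'}m_{a'}m_{b'}}.$$

Define a positive operator $L$ on $\mathcal H_K^n$ and an element $g\in\mathcal H_K^n$ by

$$\begin{aligned}Lf&=\sum_{a<b}\pi_{ab}\iint w(v-v')(v'-v)(v'-v)^Tf(v)K_v\,d\rho^a(v,y)\,d\rho^b(v',y'),\\ g&=\sum_{a<b}\pi_{ab}\iint w(v-v')(y'-y)(v'-v)K_v\,d\rho^a(v,y)\,d\rho^b(v',y').\end{aligned}$$

These are $L_{K,s}$ and $\vec f_{\rho,s}$ of [3], with the weights $\pi_{ab}$ made explicit. The regularized minimizer is $f_\lambda^*=(L+\lambda I)^{-1}g$, and the iteration [3, (10)] is

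$$f_1=0,\qquad f_{t+1}=f_t-\eta_t\bigl((L+\lambda_tI)f_t-g\bigr).\tag{3}$$

Replacing each $\rho^a$ by its empirical measure gives $L_{\mathbf z}$, $g_{\mathbf z}$, and the sample iterates $f_t^{\mathbf z}$ of [3, (18)]. Display (53) of [3] is incomplete; in (1) we have read it in the way it is used in Theorem 13 there.

We assume throughout that $\|L\|\le1$. Since $\|L\|\le\kappa^2s^{-n}$, this can always be arranged by rescaling $K$.

A *schedule* is a sequence of pairs $\eta_t\ge0$, $\lambda_t>0$ that does not depend on $L$ or $g$. It is a *$\gamma$-schedule* if $c_1t^{-\gamma}\le\lambda_t\le c_2t^{-\gamma}$ for some $c_1,c_2>0$ and all $t$. Monotonicity is not required.

Fix $\nu\in[0,1]$. The *tracking error* of a schedule is

$$E_t=\sup\bigl\{\|f_t-f^*_{\lambda_t}\|:\ \|L\|\le1,\ g=L^\nu h,\ \|h\|\le1\bigr\},\tag{4}$$

where the supremum is over multidividing problems. The case $\nu=0$ is the normalization of [3] and of the introduction. Positive $\nu$ allows a source condition. As in [3], $f_t$ is compared with the minimizer for the parameter $\lambda_t$ that is about to be used. Algorithm 4 relies on this convention.

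We have $f_t=q_t(L)g$, where $q_t$ is the polynomial of degree less than $t$ given by

$$q_1=0,\qquad q_{t+1}(x)=\bigl(1-\eta_t(x+\lambda_t)\bigr)q_t(x)+\eta_t.\tag{5}$$

The scalar error $u_t(x)=(x+\lambda_t)^{-1}-q_t(x)$ satisfies

$$u_{t+1}=\bigl(1-\eta_t(x+\lambda_t)\bigr)u_t+d_t,\qquad d_t=\frac1{x+\lambda_{t+1}}-\frac1{x+\lambda_t}.\tag{6}$$

We write $\|u\|_\nu=\sup_{0<x\le1}x^\nu|u(x)|$. The letters $c,C$ denote positive constants that may depend on the exponents and the schedule, but not on time or on $x$.

## 3. Description of the Schedules

Both schedules use the Lebedev–Finogenov ordering, reversed as in [8]. Let $P$ be a power of two, and label the complete binary tree with $P$ leaves by angles. The root has angle $\pi/2$. A node with angle $\phi$ has a left child with angle $\pi-\phi/2$ and a right child with angle $\phi/2$. Let $\xi_0,\dots,\xi_{P-1}$ be the values of $\sin^2(\phi/2)$ at the leaves, read from left to right, and extend this list periodically.

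*Algorithm 3 (Chebyshev blocks, for $-\gamma\le\alpha<0$).* Set $\lambda_t=t^{-\gamma}$ and divide time into consecutive blocks. The length $P$ of the block starting at time $\tau$ is the largest power of two not exceeding $\tau^{-\alpha/2}$. In this block use

$$\eta_{\tau+j}=(\xi_j+\lambda_{\tau+j})^{-1},\qquad0\le j<P.$$

*Algorithm 4 (a run from $\mu$ to $\mu'=\mu-D$, starting at time $\tau$).* The inputs are $\mu$, $D$, and an integer $r\ge1$ such that

$$0<\mu\le1,\qquad0<D\le\mu/40,\qquad2^r\mu\ge32r^2.\tag{7}$$

Let $P$ be the power of two with $1\le P^2\mu<4$. Put $J=rP$, $a_0=0$, and $b_0=2^{-r}D$. For $0\le j\le J$ set

$$\lambda_{\tau+j}=\mu-a_j,\qquad\eta_{\tau+j}=\begin{cases}(\xi_j+\lambda_{\tau+j})^{-1},&j<J,\\[2pt] (D-a_J)/(a_J^2+b_J),&j=J,\end{cases}$$

and

$$a_{j+1}=a_j+\eta_{\tau+j}(a_j^2+b_j),\qquad b_{j+1}=b_j\bigl(1-\eta_{\tau+j}(D-a_j)\bigr).\tag{8}$$

Thus $a_{J+1}=D$, and the run ends with $\lambda_{\tau+J+1}=\mu'$.

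During the first $J$ steps of Algorithm 4, the parameter barely moves. These steps damp the old error and leave a very small error of a prescribed shape. The last step amplifies that shape into almost exactly $f^*_{\mu'}-f^*_\mu$.

## 4. Theoretical Analysis

We first prepare the lemmas. Lemmas 6 and 7 are used for the lower bounds, and Lemmas 8 and 9 for the upper bounds. The main results follow them.

### 4.1. Preliminary Results

**Lemma 5.** *For every schedule, $E_t=\|u_t\|_\nu$. The supremum (4) is unchanged if we fix any $n\ge1$, take $V$ to be the unit ball, take $K\equiv1$, $k=2$, $M=1$, and require each $\rho^a$ to be a point mass.*

*Proof.* The spectral theorem gives $E_t\le\|u_t\|_\nu$. Conversely, fix $x\in(0,1]$ and put $\delta=x/2$. Let $\rho^1$ and $\rho^2$ be the point masses at $(\delta e_1,x^\nu/2)$ and $(0,0)$. The quantity $\delta^2w(\delta e_1)$ tends to zero as $s\to0$, and it equals $\delta^{-n}e^{-1/2}>1$ at $s=\delta$. Choose $s$ so that it equals $x$. Then $\mathcal H_K^n=\mathbb R^n$, $L=xe_1e_1^T$, and $g=x^\nu e_1=L^\nu e_1$. The error is $x^\nu|u_t(x)|$. □

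In these examples $f_t^{\mathbf z}=f_t$ for every sample. Our lower bounds therefore also apply to the sample algorithm, however large the sample is.

**Lemma 6.** *Let $p$ be a polynomial of degree at most $d$, and let $0<\Lambda\le1/2$. For complex $z$ with $|z|\le6\Lambda$,*

$$|p(z)|\le e^{8d\sqrt\Lambda}\max_{[\Lambda,1]}|p|.$$

*Proof.* Bernstein's lemma [11, Theorem 5.5.7] says that a polynomial of degree at most $d$, bounded by one on $[-1,1]$, is bounded at $y\in\mathbb C$ by $\max_\pm|y\pm\sqrt{y^2-1}|^d$. Use the variable $y=1-2\zeta$, where $\zeta=(z-\Lambda)/(1-\Lambda)$. Then $|\zeta|\le14\Lambda$, and

$$|y\pm\sqrt{y^2-1}|\le\bigl(\sqrt{|\zeta|}+\sqrt{1+|\zeta|}\bigr)^2\le e^{2\sqrt{|\zeta|}}\le e^{8\sqrt\Lambda}.\qquad\square$$

The next lemma limits the long steps in a time interval. It makes no assumption on the earlier steps, which may have been chosen to prepare cancellations.

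**Lemma 7.** *Let $T<T'$ and $0<\Lambda\le1/2$. If a schedule has $\lambda_t\le\Lambda$ for $T\le t<T'$, then*

$$\sum_{t=T}^{T'-1}\log\Bigl(1+\frac{\eta_t\Lambda}2\Bigr)\le24T'\sqrt\Lambda+3\log\bigl(8(1+E_T+E_{T'})\bigr).$$

*Proof.* Put $p_t(\zeta)=\Lambda q_t(\Lambda(\zeta-2))$. On $[\Lambda,1]$ we have $\Lambda|q_t|\le1+\Lambda^{1-\nu}E_t\le1+E_t$. By Lemma 6, both $p_T$ and $p_{T'}$ are bounded on $|\zeta|\le4$ by

$$W=(1+E_T+E_{T'})e^{8T'\sqrt\Lambda}.$$

Define

$$A_t=1+\eta_t\Lambda(2-\lambda_t/\Lambda-\zeta),\qquad B_t=1+\eta_t\Lambda(2-\zeta).$$

Products without limits below run over $T\le t<T'$. By (5), $p_{t+1}=A_tp_t+\eta_t\Lambda$. Hence

$$\sum_{j=T}^{T'-1}\frac{\eta_j\Lambda}{A_T\cdots A_j}=\frac{p_{T'}}{\prod A_t}-p_T.\tag{9}$$

The corresponding sum for $B_t$ telescopes:

$$\sum_{j=T}^{T'-1}\frac{\eta_j\Lambda}{B_T\cdots B_j}=\frac1{2-\zeta}\Bigl(1-\frac1{\prod B_t}\Bigr).\tag{10}$$

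The affine functions $A_t$ and $B_t$ have the same nonpositive slope, and $1\le A_t(0)\le B_t(0)$. Thus every Taylor coefficient of $1/B_t$ at zero is nonnegative and is at most the corresponding coefficient of $1/A_t$. It follows that (9) dominates (10) coefficient by coefficient. Writing $[\zeta^\ell]$ for the $\ell$th coefficient, we obtain

$$2^{-\ell-1}\le[\zeta^\ell]G-[\zeta^\ell]p_T,\qquad G=\frac{p_{T'}}{\prod A_t}+\frac1{(2-\zeta)\prod B_t}.$$

Let $\Pi=\prod(1+\eta_t\Lambda/2)$. On $|\zeta|\le1/2$, the real parts of $A_t$ and $B_t$ are at least $1+\eta_t\Lambda/2$. So $G$ is analytic there and $|G|\le2W/\Pi$. Cauchy's estimate, with radius $1/2$ for $G$ and radius $4$ for $p_T$, gives

$$2^{-\ell-1}\le2^{\ell+1}W/\Pi+4^{-\ell}W.$$

Choose $\ell$ with $4W\le2^\ell<8W$. The last term is then at most $2^{-\ell-2}$, so $\Pi\le2^{2\ell+3}W\le(8W)^3$. Taking logarithms completes the proof. □

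**Lemma 8** (compare [7, 8]). *The nodes of Section 3 satisfy $\sum_{i<P}\xi_i^{-1}=2P^2$. For $0\le x\le1$ and $0\le j\le l<P$,*

$$\Bigl|\prod_{i=0}^l(1-x/\xi_i)\Bigr|\le1,\qquad\Bigl|\prod_{i=j}^l(1-x/\xi_i)\Bigr|\le\max\{1,4P^2x\}.\tag{11}$$

*Proof.* The bounds are trivial at $x=0$. Write $x=\sin^2(\vartheta/2)$ with $0<\vartheta\le\pi$, and put

$$F_\phi(y)=1-\frac{\sin^2(y/2)}{\sin^2(\phi/2)}.$$

Then $F_\phi(2y)=F_{\pi-\phi/2}(y)F_{\phi/2}(y)$. Therefore the product of $1-x/\xi_i$ over the leaves below a node of height $\ell$ and angle $\phi$ is $F_\phi(2^\ell\vartheta)$. At the root it is $\cos P\vartheta=1-2P^2x+O(x^2)$, which gives the sum of reciprocals.

Call the root and all left children *good*. Their angles lie in $[\pi/2,\pi)$, so their products have modulus at most one. A proper initial segment of the leaves below any node is a disjoint union of the leaf sets of good nodes. This proves the first bound.

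Next consider a proper final segment of the leaves below a good node with height $\ell_0$ and angle $\phi_0$. Follow the path from this node to the leaf just before the segment. List the left children met after the starting node, with heights $\ell_1>\ell_2>\cdots$ and angles $\phi_1,\phi_2,\dots$. The segment consists of the leaves below their right siblings. The $i$th sibling has angle

$$\psi_i=\pi-\phi_i=2^{\ell_i-\ell_{i-1}}\phi_{i-1}\in(0,\pi/2).$$

Put $\tau_i=2^{-\ell_i}\phi_i$. Then $\psi_i=2^{\ell_i}\tau_{i-1}$, and the $\tau_i$ increase.

For $0<\psi\le\pi/2$ and $y\ge0$ we have

$$|F_\psi(y)|\le\max\{1,(y/\psi)^2\},\qquad|F_\psi(y)|\le\cot^2(\psi/2)\le\Bigl(\frac{\pi-\psi}\psi\Bigr)^2.$$

The first inequality uses $|\sin(y/2)|/y\le\sin(\psi/2)/\psi$ for $y\ge\psi$. The last holds because $\psi\cot(\psi/2)+\psi$ equals $\pi$ at $\pi/2$ and has derivative $(1+\sin\psi-\cos\psi-\psi)/(1-\cos\psi)\ge0$. Together they give

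$$|F_{\psi_i}(2^{\ell_i}\vartheta)|\le\Bigl(\frac{\min\{\vartheta,\tau_i\}}{\min\{\vartheta,\tau_{i-1}\}}\Bigr)^2.$$

The product telescopes and is at most $\max\{1,(\vartheta/\tau_0)^2\}$. Since $\tau_0\ge\pi/(2P)$ and $\vartheta\le\pi\sqrt x$, this is at most $\max\{1,4P^2x\}$.

Finally, consider any interval $[j,l]$. Take the highest good node that contains leaf $j$ and ends at or before $l$. One exists, because the lowest good node containing $j$ ends at $j$. The interval consists of a final segment of this node, followed by a possibly empty proper initial segment of its right sibling. The two preceding bounds now give (11). □

**Lemma 9.** *Assume (7), and put*

$$\omega=8rD/\mu\le r/5,\qquad\Delta=7D\,2^{-r}e^{2\omega}(\mu')^{\nu-3}.$$

*Algorithm 4 is well defined, its parameters $\lambda_t$ are nonincreasing, and its steps lie in $(0,2^re^\omega]$. Whatever the earlier schedule was,*

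$$E_{\tau+j}\le E_\tau+\Delta\quad(0\le j\le J),\qquad E_{\tau+J+1}\le3(0.9)^rE_\tau+\Delta.\tag{12}$$

*Proof.* Put $\bar a=16rb_0/\mu$. By (7), $\bar a\le D/(2r)$, and hence $\bar a^2\le8b_0D/\mu\le b_0$.

We claim that $0\le a_j\le\bar a$ and $0<b_j\le b_0$ for $j\le J$. Suppose this holds through an index $j<J$. Then $\lambda_{\tau+i}\in[\mu',\mu]$ for $i\le j$, and Lemma 8 gives

$$\sum_{i\le j}\eta_{\tau+i}\le2rP^2\le8r/\mu.$$

By (8),

$$a_j\le a_{j+1}\le2b_0\cdot\frac{8r}\mu=\bar a,\qquad\frac{b_{j+1}}{b_j}=\frac{\xi_j+\mu'}{\xi_j+\lambda_{\tau+j}}\in[e^{-D/\xi_j},1].$$

This proves the claim and also gives $b_J\ge b_0e^{-\omega}$. Consequently $0<\eta_{\tau+J}\le D/b_J\le2^re^\omega$. The other steps are at most $1/\mu'\le2^r$.

Now put $z=x+\mu$ and define

$$\chi=\frac1{z^2(z-D)},\qquad Q_{a,b}=\frac1z+\frac a{z^2}-b\chi.$$

Note that $\|\chi\|_\nu\le(\mu')^{\nu-3}$. Direct expansion gives

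$$1-(z-a)Q_{a,b}=\frac{a^2+b}{z^2}+b(D-a)\chi.\tag{13}$$

Thus a step of (5) with parameter $\mu-a$ and any step size $\eta$ sends $Q_{a,b}$ to

$$Q_{a+\eta(a^2+b),\ b(1-\eta(D-a))}.$$

By (8), the functions $Q_{a_j,b_j}$ therefore obey the same recursion as $q_{\tau+j}$. Subtracting the two recursions gives, for $0\le j\le J+1$,

$$u_{\tau+j}=\Bigl(\frac1{z-a_j}-Q_{a_j,b_j}\Bigr)+R_j\,(u_\tau-b_0\chi),\tag{14}$$

where $R_j=\prod_{i<j}\bigl(1-\eta_{\tau+i}(x+\lambda_{\tau+i})\bigr)$.

For $i<J$, the $i$th factor of this product is $(1-x/\xi_i)/(1+\lambda_{\tau+i}/\xi_i)$. Lemma 8 gives $|R_j|\le1$ on $[0,1]$ for $j\le J$. Since $2P^2\mu'\ge1.95$, it also gives

$$|R_J|\le(1+2P^2\mu')^{-r}\le e^{-r}.$$

Hence

$$|R_{J+1}|\le(1+2\eta_{\tau+J})e^{-r}\le3(2e^{-4/5})^r\le3(0.9)^r.$$

For $j\le J$, the first term on the right of (14) is

$$\frac{a_j^2}{z^2(z-a_j)}+b_j\chi\in[0,2b_0\chi].$$

For $j=J+1$, the identity $1/(z-D)=Q_{D,-D^2}$ shows that this term is $(D^2+b_{J+1})\chi$. Using $Da_J\le2\omega b_0$, we find

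$$0\le D^2+b_{J+1}=\frac{(b_J+Da_J)^2}{a_J^2+b_J}\le b_0(1+2\omega)^2e^\omega\le4b_0e^{2\omega}.$$

Taking norms in (14) proves (12). □

### 4.2. Main Results

The first result treats polynomially bounded steps. Its case $\alpha>0$ shows that (1) cannot be improved by any predetermined nonnegative steps of the same order.

**Theorem 10.** *Let $0<\gamma<2$, $0\le\nu\le1$, and $\alpha\in\mathbb R$, with $\gamma+\max\{\alpha,\alpha/2\}<1$. Put $\Phi_t=t^{-\nu\gamma}\Psi_t$, with $\Psi_t$ as in (2).*

*(i) For every $\gamma$-schedule with $\eta_t=O(t^{-\alpha})$, there are an integer $N\ge2$ and $c>0$ such that, for all large $T$,*

$$\max_{T\le t\le NT}E_t\ge c\,\Phi_T.$$

*(ii) Some $\gamma$-schedule with $\eta_t=O(t^{-\alpha})$ has $E_t=O(\Phi_t)$. Its parameters are nonincreasing and satisfy $\lambda_t=(1+o(1))t^{-\gamma}$. If $\alpha\ge-\gamma$, one can take $\lambda_t=t^{-\gamma}$.*

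*Proof.* (i) Choose $N$ with $c_2N^{-\gamma}\le c_1/2$. Set

$$x=T^{-\gamma},\qquad\varepsilon=\max_{T\le t\le NT}|u_t(x)|,\qquad h_t=\eta_t(x+\lambda_t).$$

The maximum in the statement is at least $T^{-\nu\gamma}\varepsilon$. Sums in this part run over $T\le t<NT$. By (6) and the choice of $N$, at this value of $x$,

$$d_t=u_{t+1}-u_t+h_tu_t,\qquad\sum d_t\ge2c_0T^\gamma,\tag{15}$$

where $2c_0=(1+c_1/2)^{-1}-(1+c_1)^{-1}$.

We may assume $E_T,E_{NT}\le T^2$, since $\Phi_T=o(T^2)$. As $\log T=O(T^{1-\gamma/2})$, Lemma 7 gives

$$\sum\log(1+\eta_t\Lambda/2)\le CT\sqrt\Lambda\qquad(c_2T^{-\gamma}\le\Lambda\le1/2).\tag{16}$$

We will also use the consequence of concavity

$$y\le\frac B{\log(1+B)}\log(1+y)\qquad(0\le y\le B).\tag{17}$$

There are three cases.

- If $\alpha\ge0$, then $\sum\eta_t\le CT^{1-\alpha}$ directly.
- If $-\gamma\le\alpha<0$, take $\Lambda=c_2T^\alpha$ in (16) and a constant $B$ in (17). This gives $\sum\eta_t\le CT^{1-\alpha/2}$.
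- If $\alpha<-\gamma$, take $\Lambda=c_2T^{-\gamma}$ and $B=CT^{-\alpha-\gamma}$. This gives $\sum\eta_t\le CT^{1-\alpha-\gamma/2}/\log T$.

In each case $\sum\eta_t\le CT^{2\gamma}/\Psi_T$, so $\sum h_t\le CT^\gamma/\Psi_T$. Summing (15) yields

$$2c_0T^\gamma\le\varepsilon\,(2+CT^\gamma/\Psi_T).$$

The assumptions on the exponents imply $T^\gamma/\Psi_T\to\infty$. Hence $\varepsilon\ge c\Psi_T$.

(ii) First let $\alpha\ge-\gamma$. Put $\lambda_t=t^{-\gamma}$ and $\beta=\gamma+\max\{\alpha,\alpha/2\}\in(0,1)$. We choose the steps so that, for $x\in[0,1]$ and $j\le t$,

$$\Bigl|\prod_{i=j}^{t-1}\bigl(1-\eta_i(x+\lambda_i)\bigr)\Bigr|\le C\Bigl(1+\frac x{\lambda_j}\Bigr)\exp\Bigl(-c\sum_{i=j}^{t-1}i^{-\beta}\Bigr).\tag{18}$$

For $\alpha\ge0$, the usual choice $\eta_t=t^{-\alpha}/2$ does this.

For $-\gamma\le\alpha<0$, use Algorithm 3. In a block starting at $\tau$, we have $\eta_t\le2P^2\le2t^{-\alpha}$, $P\le\tau$, and $P^2\tau^{-\gamma}\le1$. Each factor in (18) has the form $(1-x/\xi)/(1+\lambda_i/\xi)$. By Lemma 8, a complete block contributes at most

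$$\bigl(1+2P^2(2\tau)^{-\gamma}\bigr)^{-1}\le e^{-cP^2\tau^{-\gamma}}.$$

The sum of $i^{-\beta}$ over the block is at most $2P^2\tau^{-\gamma}\le2$. So the complete blocks supply the exponential in (18), and omitting the incomplete blocks changes it by only a constant factor. The block containing $j$ contributes at most $\max\{1,4P^2x\}\le4(1+x/\lambda_j)$. A later incomplete block contributes at most one. This proves (18).

Since $\nu\le1$,

$$x^\nu\Bigl(1+\frac x{\lambda_{j+1}}\Bigr)|d_j|\le\frac{Cj^{-\gamma-1}x^\nu}{\lambda_{j+1}(x+\lambda_{j+1})}\le Cj^{\gamma-1-\nu\gamma}.$$

Iterating (6), with $|u_1|\le1$, gives

$$E_t\le Ce^{-ct^{1-\beta}}+C\sum_{j<t}j^{\gamma-1-\nu\gamma}e^{-c(t-j)t^{-\beta}}.$$

The terms with $j<t/2$ decay faster than every power of $t$. The remaining terms sum to $O(t^{\gamma-1-\nu\gamma+\beta})=O(\Phi_t)$.

Now let $\alpha<-\gamma$. Fix a large $t_0$, and use $\eta_t=0$ and $\lambda_t=t^{-\gamma}$ before $t_0$. Then concatenate runs of Algorithm 4. The run starting at $t_i$ has $\mu=t_i^{-\gamma}$, which determines its block length $P_i$. Given $r_i$, set

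$$t_{i+1}=t_i+r_iP_i+1,\qquad\mu'=t_{i+1}^{-\gamma}.$$

Then

$$\frac{t_{i+1}-t_i}{t_i}\le3r_it_i^{\gamma/2-1},\qquad\frac D\mu\le6r_it_i^{\gamma/2-1}.\tag{19}$$

Take $r_i=\lceil-\alpha\log_2t_i\rceil$. Because $-\alpha>\gamma$ and $\gamma<2$, conditions (7) hold if $t_0$ is large. Moreover $\omega\to0$ and $t_{i+1}/t_i\to1$. Lemma 9 shows that $\eta_t=O(t^{-\alpha})$ and that $\lambda_t=(1+o(1))t^{-\gamma}$ is nonincreasing. For the $i$th run,

$$\Delta\le C\,(t_i^{\gamma/2-1}\log t_i)\,t_i^\alpha\,t_i^{(2-\nu)\gamma}=C\Phi_{t_i}.$$

For large $t_0$, we therefore have $E_{t_{i+1}}\le E_{t_i}/4+C\Phi_{t_i}$, and $\Phi_{t_i}\le2\Phi_t$ for $t_i\le t\le t_{i+1}$. Induction gives $E_{t_i}=O(\Phi_{t_i})$. The first inequality in (12) extends the bound to all $t$. □

The second result places no upper bound on the steps. The optimal rate is then determined by how abruptly $\lambda_t$ may change.

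**Theorem 11.** *Let $0<\gamma<2$ and $\nu,\sigma\in[0,1]$, and put $\theta=1-\gamma/2-\sigma$. Consider the $\gamma$-schedules with*

$$|\lambda_{t+1}-\lambda_t|=O(t^{-\gamma-\sigma}).\tag{20}$$

*For each of them there are $N,c,C$ such that, for all large $T$,*

$$\max_{T\le t\le NT}E_t\ge\begin{cases}c\,T^{3\gamma/2-1-\nu\gamma},&\theta\le0,\\ \exp(-CT^\theta),&\theta>0.\end{cases}\tag{21}$$

*Conversely, one of them has nonincreasing $\lambda_t$ and satisfies*

$$E_t=\begin{cases}O(t^{3\gamma/2-1-\nu\gamma}),&\theta\le0,\\ O(\exp(-c't^\theta)),&\theta>0,\end{cases}\tag{22}$$

*for some $c'>0$. One can take $\lambda_t=t^{-\gamma}$ if $\theta\le0$, and $\lambda_t=(1+O(t^{-\sigma}))t^{-\gamma}$ if $\theta>0$.*

*Proof.* Keep the notation from the proof of Theorem 10(i). We may again assume $E_T,E_{NT}\le T^2$. Applying (16) with $\Lambda=2(1+c_2)T^{-\gamma}$ gives

$$\sum\log(1+h_t)\le S:=C_1T^{1-\gamma/2}.$$

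By (20), $|d_t|\le C_2T^{\gamma-\sigma}$. Define $B$ by

$$\log(1+B)=\max\{1,\ C_1C_2T^\theta/c_0\},$$

and call $t$ *long* if $h_t>B$. There are at most $S/\log(1+B)$ long times. Their total contribution to $\sum d_t$ is therefore at most $c_0T^\gamma$.

The remaining times form at most $S+1$ intervals. By (17), their values of $h_t$ sum to at most $BS$. Summing the identity in (15) over these intervals gives

$$c_0T^\gamma\le\varepsilon\,(2S+2+BS).$$

Thus $\varepsilon\ge cT^{3\gamma/2-1}/B$. If $\theta\le0$, then $B$ is bounded. If $\theta>0$, then $B\le e^{CT^\theta}$. This proves (21).

For $\theta\le0$, (22) is Theorem 10(ii) with $\alpha=-\gamma$. For $\theta>0$, concatenate runs of Algorithm 4 as before, now with $r_i=\lceil t_i^\theta/500\rceil$. If $t_0$ is large, (19) gives

$$D/\mu\le t_i^{-\sigma}/40,\qquad t_{i+1}/t_i\le1+t_i^{-\sigma}/80,$$

and the last condition in (7) also holds. We obtain a nonincreasing $\gamma$-schedule that satisfies (20) and has $\lambda_t=(1+O(t^{-\sigma}))t^{-\gamma}$.

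Since $\omega\le r_i/5$ and $e^{2/5}/2<3/4$, the $i$th run has $\Delta\le Ct_i^{2\gamma}(3/4)^{r_i}$. The second inequality in (12) shows first that $E_{t_i}$ is bounded, and then that

$$E_{t_{i+1}}\le Ct_i^{2\gamma}(0.9)^{r_i}.$$

The first inequality in (12) now gives (22) at all times. □

When $\sigma=0$, condition (20) holds for every $\gamma$-schedule. In this case adding momentum cannot improve the power $1-\gamma/2$ in the exponent. Indeed, let $q$ be any polynomial of degree less than $t$, and let $0<\lambda\le1/2$. The polynomial $1-(x+\lambda)q(x)$ equals one at $x=-\lambda$, and $x+\lambda\le2x^\nu$ on $[\lambda,1]$. Lemma 6 gives the classical Chebyshev-type bound

$$\bigl\|(x+\lambda)^{-1}-q\bigr\|_\nu\ge\tfrac12e^{-8t\sqrt\lambda}.\tag{23}$$

So, up to the constant in the exponent, a single schedule for (3) matches the best predetermined polynomial method at every large time.

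**Corollary 12.** *Let $\nu=0$ and $\gamma>0$. A schedule with $E_t\to0$ exists*

*(i) with $\lambda_t=t^{-\gamma}$ and bounded steps if and only if $\gamma<1/2$;*

*(ii) with $\lambda_t=t^{-\gamma}$ and arbitrary nonnegative steps if and only if $\gamma<2/3$;*

*(iii) with nonincreasing $\lambda_t=(1+o(1))t^{-\gamma}$ and arbitrary nonnegative steps if and only if $\gamma<2$.*

*Proof.* Inequality (23) excludes $\gamma\ge2$ in all three cases. Theorem 11 gives (ii) with $\sigma=1$, and (iii) with $0<\sigma<1-\gamma/2$. For (i), use Theorem 10 with $\alpha=0$ when $\gamma<1$, and use (ii) otherwise. □

Finally, the long steps do not enlarge the bound on the sample error. Let $m_*=(\sum_a1/m_a)^{-1}$, which is the effective sample size $m_\Pi/\sum_im_\Pi^i$ of [3].

**Corollary 13.** *Suppose that $\kappa^2\le s^n$, and take $\nu=0$. For every schedule,*

$$\mathbb E\|f_t^{\mathbf z}-f^*_{\lambda_t}\|\le\frac{2M\kappa}{s^{n+1}}\Bigl(E_t+\frac{\lambda_t^{-1}+\lambda_t^{-2}}{\sqrt{m_*}}\Bigr).\tag{24}$$

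*Proof.* Each pair of vertices contributes a positive rank-one operator of norm at most $\kappa^2s^{-n}\le1$ to the average $L_{\mathbf z}$. It contributes a vector of norm at most $\Gamma=2M\kappa s^{-n-1}$ to the average $g_{\mathbf z}$. Thus $0\le L_{\mathbf z}\le I$. The spectral theorem and the resolvent identity give

$$\|f_t^{\mathbf z}-f^*_{\lambda_t}\|\le\Gamma E_t+\lambda_t^{-1}\|g_{\mathbf z}-g\|+\Gamma\lambda_t^{-2}\|L_{\mathbf z}-L\|.$$

Fix $a<b$ and center the $m_am_b$ contributions from these two rates. Two contributions that share no sample are independent. Hence the mean squared norm of their average is at most $1/m_a+1/m_b\le1/m_*$ times the squared bound on one contribution. For operators we apply this in the Hilbert–Schmidt norm. Averaging with the weights $\pi_{ab}$ gives $\mathbb E\|g_{\mathbf z}-g\|\le\Gamma/\sqrt{m_*}$ and $\mathbb E\|L_{\mathbf z}-L\|\le1/\sqrt{m_*}$. □

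For fixed $s$ and a $\gamma$-schedule, the sample term in (24) has order $t^{2\gamma}/\sqrt{m_*}$, as in [3, Theorem 12]. The other term of that theorem, $t^{2\gamma+\alpha-1}$, is replaced by $E_t$.

## 5. Comparison of the Rates

Table 1 evaluates Theorems 10 and 11 for three values of $\gamma$. The earlier estimate (1) covers only the first column, where it approaches the first entry as $\alpha\downarrow0$.

Table 1: Optimal order of the worst-case tracking error for $\nu=0$.

| Class of schedules | $\gamma=2/5$ | $\gamma=3/5$ | $\gamma=4/5$ |
|---|---|---|---|
| $\lambda_t\asymp t^{-\gamma}$, bounded steps | $t^{-1/5}$ | $t^{1/5}$ | $t^{3/5}$ |
| $\lambda_t=t^{-\gamma}$, any nonnegative steps | $t^{-2/5}$ | $t^{-1/10}$ | $t^{1/5}$ |
| $\lambda_t\asymp t^{-\gamma}$, $\eta_t=O(t^2)$ | $t^{-2}\log t$ | $t^{-3/2}\log t$ | $t^{-1}\log t$ |
| $\lambda_t\asymp t^{-\gamma}$, any nonnegative steps | $e^{-\Theta(t^{4/5})}$ | $e^{-\Theta(t^{7/10})}$ | $e^{-\Theta(t^{3/5})}$ |

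## 6. Conclusions

For predetermined nonnegative steps and a normalized operator, the tracking estimate of [2, 3] is optimal for the step sizes it allows. Longer steps raise the admissible decay exponent from $1/2$ to exactly $2/3$. A vanishing relative change in the regularization sequence raises it to $2$, which is the limit for all predetermined polynomial methods.

These results concern uniform tracking bounds, so the hard problem may depend on the time. They do not cover negative or data-dependent steps, and they do not determine the statistical rate for estimating the gradient itself. The last step of Algorithm 4 amplifies rounding errors as well as the intended signal, so that construction describes what the iteration can do in exact arithmetic.
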